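\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\qed}{\hfill$\square$}
\allowdisplaybreaks

\begin{document}

\title{Actuator Placement for the PI Regulation of Reaction-Diffusion Equations with Delayed Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work deals with the Proportional Integral (PI) regulation of boundary fluxes of a reaction-diffusion equation by finitely many delayed Dirichlet controls. On an interval, an actuator at one end is known to regulate the flux at the other end for every reaction coefficient. We determine what remains of this property on smooth bounded domains of higher dimension. The actuators are fixed first, away from the $m$ disjoint connected patches over which the fluxes are averaged. They must work for every bounded coefficient, of any size, with at most $n$ unstable modes. The state feedback may depend on the coefficient. We reduce this requirement to a topological problem. For $p$ actuators with positive profiles on disjoint arcs, lying with the outputs on one boundary curve of a planar domain, it is met if and only if $p\geq m+q+2n-1$, where $q$ is the number of blocks into which the actuators split the outputs. An exact formula is also obtained for arcs spread over several boundary curves. On a simply connected planar domain and for $m\geq1$, no choice of smooth profiles does better than $m+2n$ actuators. In dimension three or more, no finite number suffices once $m+n\geq2$. When the requirement is met, a predictor-based PI controller yields exponential Input-to-State Stability (ISS) with fading memory. When it is not, we construct a smooth coefficient and a constant disturbance for which no control achieves regulation with a bounded state.
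\end{abstract}

\begin{IEEEkeywords}
Reaction-diffusion equation, PI regulation, Neumann trace, delayed boundary control, actuator placement, nodal domains.
\end{IEEEkeywords}

\section{Introduction}

\subsection{State of the art}

Integral action removes steady-state errors only if the plant augmented with the integrators can be stabilized. In finite dimension, this means that the plant is stabilizable and has no transmission zero at the origin~\cite{Davison}. The same conditions underlie the regulation of parabolic equations~\cite{Pohjolainen,PaunonenPhan}, where they are usually hypotheses to be checked on the plant at hand.

Lhachemi, Prieur and Tr\'elat~\cite{LPT} studied a setting in which there is nothing to check. They regulate the Neumann trace of $y_t=y_{xx}+c(x)y$ at one end of an interval by a delayed Dirichlet control at the other end. Their Lemma~1 shows that the augmented truncated model satisfies the Kalman condition for \emph{every} $c\in L^\infty$. Later works on the one-dimensional problem treat output feedback and more general references~\cite{LP,LFW}. The passage to several space dimensions is raised in the conclusion of~\cite{LPT}.

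In several dimensions, stabilization by finitely many inputs is well understood when the actuators are chosen after the coefficient. The number of inputs needed is then the largest multiplicity of an unstable eigenvalue~\cite{BT}, and suitable profiles can be built from the eigenfunctions~\cite{LMP}. However, actuators are installed once, whereas the coefficient changes with the operating point. For instance, the method of~\cite{CT} needs the Kalman condition along a whole path of steady states. To our knowledge, it has not been asked which fixed actuators and outputs inherit the property found in~\cite{LPT}.

The closest results come from inverse problems and spectral geometry. For the conductivity equation on a simply connected planar domain, Ingerman and Morrow~\cite{IM} proved that the minors of the Dirichlet-to-Neumann kernel between two separated groups of points never vanish. In control terms, this is a sufficient condition for stable square plants whose actuators are consecutive. Nadirashvili~\cite{Nad} bounded the multiplicity of the $n$th eigenvalue of a planar Schr\"odinger operator by $2n-1$, by combining Courant's nodal argument with Euler's formula; see~\cite{BH} for the history of this method and for sharper bounds. Our sufficient condition extends that method. Our counterexamples draw on two other known ideas: prescribing low eigenvalues by means of weakly coupled wells~\cite{CdV}, and using handles that avoid each other in dimension three to defeat boundary data fixed in advance~\cite{ABD}.

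\subsection{Investigated control problem}

Let $\Omega\subset\R^N$, $N\geq2$, be a bounded connected open set with $C^\infty$ boundary and outward normal $\nu$. Given a real $c\in L^\infty(\Omega)$ and a known delay $D\geq0$, we study
\begin{subequations}\label{plant}
\begin{align}
&y_t=\Delta y+c(x)y+d(t,x) &&\text{in }\Omega,\\
&y=\textstyle\sum_{i=1}^p b_i(x)u_i(t-D) &&\text{on }\partial\Omega,\\
&\eta_k(t)=\textstyle\int_{\partial\Omega}h_k\,\partial_\nu y(t), &&1\leq k\leq m,
\end{align}
\end{subequations}
with $y(0)=y_0$, $p\geq1$ and $m\geq0$. The output $\eta$ must track a reference $r$ despite the disturbance $d$. For $m=0$, only stabilization is required.

The functions $b_i,h_k\in C^\infty(\partial\Omega)$ form the \emph{layout}. We assume throughout that:
\begin{itemize}
\item the profiles $b_1,\dots,b_p$ are linearly independent;
\item $h_k\geq0$, and $J_k=\{h_k>0\}$ is nonempty and connected;
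\item the sets $\overline{J_k}$ are pairwise disjoint, and the $b_i$ are supported in $\Sigma=\partial\Omega\setminus\bigcup_k\overline{J_k}$.
\end{itemize}
We speak of an \emph{arc layout} if, in addition, $N=2$, $b_i\geq0$, and the sets $I_i=\{b_i>0\}$ and $J_k$ are open arcs with pairwise disjoint closures, none of these closures being a whole boundary curve.

Let $n(c)$ be the number of unstable modes, that is, of nonnegative Dirichlet eigenvalues of $\Delta+c$, counted with multiplicity. We call $c$ \emph{regulable} if the regulation problem has a solution; Theorem~\ref{thm:reg} gives four equivalent meanings of this word. For an integer $n\geq0$, a layout is \emph{$n$-universal} if every $c\in L^\infty(\Omega)$ with $n(c)\leq n$ is regulable. No bound is imposed on $\|c\|_{L^\infty}$, and the controller may depend on $c$. The layout of~\cite{LPT} is $n$-universal for all $n$.

Our objective is to find the $n$-universal layouts when $N\geq2$. For an arc layout on one boundary curve, the answer is
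\begin{equation}\label{rule}
p\geq m+q+2n-1,
\end{equation}
where $q$ is the number of blocks of consecutive output arcs. Thus each output costs one actuator, each block one more, and each unstable mode two. The shape of the domain, the lengths of the arcs and the delay play no role.

Section~\ref{sec:design} characterizes the regulable coefficients, and Section~\ref{sec:top} reduces universality to a topological problem. Section~\ref{sec:plane} solves this problem for all arc layouts. Arbitrary profiles and dimensions $N\geq3$ are treated in Section~\ref{sec:general}. Examples and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Control design strategy}\label{sec:design}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega;\R)$, and set $b=(b_i)$, $h=(h_k)$ and $u_D(t)=u(t-D)$. Elliptic regularity and maximum principles are used as in~\cite{GT}. The controller of this section is that of~\cite{LPT}, written in operator form.

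\subsection{Augmented system and truncated model}

The operator $\cA=\Delta+c$ with domain $H^2\cap H^1_0$ is self-adjoint with compact resolvent. The space $\cH=H^{7/4}\cap H^1_0$ is the domain of $(\omega-\cA)^{7/8}$ for large $\omega$~\cite{Fujiwara}, and $\cC w=\int_{\partial\Omega}h\,\partial_\nu w$ is bounded on $H^{7/4}$. Let $\beta_i\in C^\infty(\Ob)$ extend $b_i$ and vanish near every $\overline{J_k}$, and let $\cB u=\sum_iu_i\beta_i$.

We take $y_0\in\cH$, continuous signals $r:\R_+\to\R^m$ and $d:\R_+\to L^2$, and locally Lipschitz inputs $u$ vanishing for $t\leq0$. Set $v=\dot u$ and $w=y-\cB u_D$, and add an integrator $z$ with $z(0)=z_0$. Then $\eta=\cC w$ and
\begin{gather*}
w_t=\cA w+f,\qquad \dot z=\cC w-r,\\
f=(\Delta+c)\cB u_D-\cB v_D+d.
\end{gather*}
The solution $w$ lies in $C(\R_+;\cH)$, in $H^1_{\rm loc}(\R_+;L^2)$ and in $L^2_{\rm loc}(\R_+;D(\cA))$. This justifies the computations below.

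Let $\Pi$ be the orthogonal projection onto the unstable modes. Let $\cA^\dagger:L^2\to D(\cA)$ be the inverse of $\cA$ on $\ker\Pi$, extended by zero on $\operatorname{ran}\Pi$. The variable $\zeta=z-\cC\cA^\dagger w$ satisfies $\dot\zeta=\cC\Pi w-\cC\cA^\dagger f-r$. Hence $X=(u_D,\Pi w,\zeta)$ obeys the finite-dimensional equation
\begin{equation}\label{trunc}
\dot X=AX+Bv_D+G,
\end{equation}
where $G=(0,\Pi d,-r-\cC\cA^\dagger d)$, $Bv=(v,-\Pi\cB v,\cC\cA^\dagger\cB v)$, and
\[
A\begin{pmatrix}u\\ \phi\\ \zeta\end{pmatrix}
=\begin{pmatrix}0\\ \cA\phi+\Pi(\Delta+c)\cB u\\ \cC\phi-\cC\cA^\dagger(\Delta+c)\cB u\end{pmatrix}.
\]
The PI controller is $v=KZ$ for $t\geq0$, where
\begin{equation}\label{artstein}
Z(t)=X(t)+\int_{t-D}^te^{(t-D-s)A}Bv(s)\,ds
\end{equation}
is the Artstein transform~\cite{Artstein}. It satisfies $\dot Z=AZ+e^{-DA}Bv+G$.

\subsection{Controllability of the truncated model}

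\begin{definition}
An \emph{obstruction} for $c$ is a nonzero $\psi\in H^2(\Omega)$ such that, for some $\lambda\geq0$ and $\alpha\in\R^m$ with $\lambda\alpha=0$,
\begin{equation}\label{obs}
\Delta\psi+c\psi=\lambda\psi,\quad \psi|_{\partial\Omega}=\alpha\cdot h,\quad \int_{\partial\Omega}b\,\partial_\nu\psi=0.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:reg}
The following properties are equivalent. When they hold, $c$ is called regulable.
\begin{enumerate}
\item[(i)] There is no obstruction for $c$.
\item[(ii)] The Kalman condition holds for $(A,B)$.
\item[(iii)] There exist a gain $K$ and $\kappa,C>0$ with the following property. Each $(r_e,d_e)\in\R^m\times L^2$ has a steady state $(y_e,u_e)$ with disturbance $d_e$ and output $r_e$, such that all closed-loop solutions satisfy
\[
\|y-y_e\|_{H^{7/4}}+|u-u_e|+|\eta-r|\leq CE
\]
on $\R_+$, where
\begin{align*}
&E(t)=e^{-\kappa t}\big(\|y_0\|_{\cH}+|z_0|+|r_e|+\|d_e\|\big)\\
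&\ +\sup_{0\leq s\leq t}e^{-\kappa(t-s)}\big(|r(s)-r_e|+\|d(s)-d_e\|\big).
\end{align*}
\item[(iv)] For $y_0=0$ and every constant $d\in L^2$, some input $u$ keeps $y$ bounded in $L^2$ and makes $\eta(t)\to0$.
\end{enumerate}
\end{theorem}

\textbf{Proof:}
(i)$\Rightarrow$(ii). The matrix $A$ is block triangular with spectrum in $[0,\infty)$. If (ii) fails, the Hautus test gives $\lambda\geq0$ and a nonzero real linear form $\Lambda$ with $\Lambda A=\lambda\Lambda$ and $\Lambda B=0$. The map $(u,w,z)\mapsto X=(u,\Pi w,z-\cC\cA^\dagger w)$ is bounded and onto, so
\[
\Lambda X=\xi\cdot u+\langle\psi,w\rangle-\alpha\cdot z
\]
for some nonzero $(\xi,\psi,\alpha)\in\R^p\times L^2\times\R^m$. The identity $\Lambda(AX+Bv)=\lambda\Lambda X$ reads
\begin{multline*}
\xi\cdot v+\langle\psi,\cA w+(\Delta+c)\cB u-\cB v\rangle-\alpha\cdot\cC w\\
=\lambda\big(\xi\cdot u+\langle\psi,w\rangle-\alpha\cdot z\big)
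\end{multline*}
for all $u,v,z$ and $w\in D(\cA)$. Separating the variables gives $\lambda\alpha=0$, $\xi_i=\langle\psi,\beta_i\rangle$, and
\[
\langle\psi,(\cA-\lambda)w\rangle=\alpha\cdot\cC w,\qquad
\langle\psi,(\Delta+c-\lambda)\beta_i\rangle=0.
\]
Let $g$ be a smooth extension of $\alpha\cdot h$. By Green's formula, the first relation becomes $\langle\psi-g,(\cA-\lambda)w\rangle=-\langle(\Delta+c-\lambda)g,w\rangle$. Since $\cA$ is self-adjoint, $\psi-g\in D(\cA)$ and the first two equations of \eqref{obs} hold. Green's formula then turns the second relation into $\int_{\partial\Omega}b_i\partial_\nu\psi=0$. Finally $\psi\neq0$, because $\psi=0$ would force $\xi=0$ and $\alpha=0$.

(ii)$\Rightarrow$(iii). Since $e^{-DA}$ is invertible and commutes with $A$, we can choose $K$ such that $A_K=A+e^{-DA}BK$ is Hurwitz. Take $\kappa>0$ such that the spectra of $A_K$ and $\cA|_{\ker\Pi}$ lie in $\{\operatorname{Re}s<-2\kappa\}$.

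The closed loop is well posed. Indeed, $Z$ must solve $\dot Z=A_KZ+G$ with $Z(0)=X(0)$. Conversely, if this $Z$ is used to define $v=KZ$, then $Z$ and the right side of \eqref{artstein} solve the same Cauchy problem.

Let $G_e$ correspond to $(r_e,d_e)$, and write $Z_e=-A_K^{-1}G_e=(u_e,\phi_e,\zeta_e)$. The first block rows of $A$, $G_e$ and $e^{-DA}B$ are $0$, $0$ and the identity. Hence $KZ_e=0$ and $AZ_e+G_e=0$. With $f_e=(\Delta+c)\cB u_e+d_e$ and $w_e=\phi_e-\cA^\dagger f_e$, this means that $\cA w_e+f_e=0$ and $\cC w_e=r_e$. So $y_e=w_e+\cB u_e$ is a steady state with output $r_e$. It depends linearly and continuously on $(r_e,d_e)$.

The function $e^{\kappa t}E(t)$ is nondecreasing. Variation of constants therefore gives $|Z-Z_e|+|v|\leq CE$. By \eqref{artstein} and $u=u_D+\int_{t-D}^tv$, the same bound holds for $|X-Z_e|$, $|u-u_e|$ and $\|f-f_e\|$. It extends to $\|(I-\Pi)(w-w_e)\|_{\cH}$ by variation of constants and the estimate
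\[
\|e^{t\cA}(I-\Pi)\|_{L^2\to\cH}\leq Ct^{-7/8}e^{-2\kappa t}.
\]
Since $\cC$ is bounded on $\cH$, (iii) follows.

(iii)$\Rightarrow$(iv). Take $r=r_e=0$ and $d=d_e$.

(iv)$\Rightarrow$(i). If $\psi$ is an obstruction, Green's formula gives, for every input,
\begin{equation}\label{drift}
\tfrac{d}{dt}\langle\psi,y\rangle=\lambda\langle\psi,y\rangle+\alpha\cdot\eta+\langle\psi,d\rangle.
\end{equation}
Take $d=\psi$ and $y_0=0$. If $\alpha=0$, then $\langle\psi,y(t)\rangle\geq t\|\psi\|^2$. Otherwise $\lambda=0$, and $\eta\to0$ makes the right side of \eqref{drift} tend to $\|\psi\|^2$. In both cases $y$ is unbounded. \qed

\section{Reduction to a topological problem}\label{sec:top}

\subsection{Main reduction result}

We say that a family of vectors \emph{generates} $\R^p$ if every vector is a finite nonnegative combination of them. Equivalently, the family lies in no half-space $\{x:\xi\cdot x\geq0\}$ with $\xi\neq0$. A generating family has a finite generating subfamily, which remains generating under small perturbations.

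\begin{definition}
A \emph{pattern} is a finite family of pairwise disjoint, nonempty, connected, relatively open sets $U_a\subset\Ob$, with signs $\sigma_a=\pm1$, such that:
\begin{itemize}
\item[(P1)] the vectors $\sigma_ab(x)$, for all $a$ and all $x\in U_a\cap\partial\Omega$, generate $\R^p$;
\item[(P2)] each $\overline{J_k}$ meets at most one $U_a$.
\end{itemize}
The set $U_a$ is \emph{anchored} if it meets some $\overline{J_k}$, and \emph{free} otherwise. The \emph{cost} of the pattern is its number of free sets.
\end{definition}

For an arc layout, (P1) simply says that each $I_i$ meets a positive set and a negative set.

\begin{theorem}\label{thm:top}
For any layout, let $n_\star$ be the least cost of a pattern. Every $c\in L^\infty(\Omega)$ with $n(c)<n_\star$ is regulable, and some $c\in C^\infty(\Ob)$ with $n(c)=n_\star$ is not. Hence the layout is $n$-universal if and only if $n<n_\star$.
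\end{theorem}

\begin{remark}
On an interval, an actuator is a single point and cannot meet two disjoint sets. There is then no pattern, in agreement with \cite[Lemma~1]{LPT}.
\end{remark}

\subsection{Preliminary lemmas for the proof of Theorem~\ref{thm:top}}

\begin{lemma}\label{lem:gen}
Let $\Sigma'$ be open and dense in $\Sigma$. Let $g:\Sigma'\to\R\setminus\{0\}$ be bounded and continuous with $\int_{\Sigma'}g\,b=0$. Then the vectors $\operatorname{sign}(g(x))b(x)$, $x\in\Sigma'$, generate $\R^p$.
\end{lemma}

\textbf{Proof:}
Otherwise $g\,\xi\cdot b\geq0$ on $\Sigma'$ for some $\xi\neq0$. This function has zero integral, so $\xi\cdot b=0$ on $\Sigma'$, hence on $\partial\Omega$. This contradicts the independence of the $b_i$. \qed

The next lemma is Courant's argument, applied to the nodal domains that touch no output.

\begin{lemma}\label{lem:nodal}
If $c$ has an obstruction, there is a pattern of cost at most $n(c)$.
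\end{lemma}

\textbf{Proof:}
Let $\psi$ satisfy \eqref{obs}. By elliptic regularity, $\psi\in C^1(\Ob)$. The open set $\Sigma'=\{x\in\Sigma:\partial_\nu\psi(x)\neq0\}$ is dense in $\Sigma$. Indeed, $\psi$ could otherwise be extended by zero across a piece of $\Sigma$. But an $H^2_{\rm loc}$ function with $|\Delta\psi|\leq C|\psi|$ on a connected open set is zero as soon as it vanishes on a nonempty open subset \cite[Sec.~17.2]{Hormander}.

Let $W=\{x\in\Ob:\psi(x)\neq0\}\cup\Sigma'$. Define $\sigma=\operatorname{sign}\psi$ on the first set and $\sigma=-\operatorname{sign}\partial_\nu\psi$ on $\Sigma'$. Since $\psi$ is $C^1$ and vanishes on $\Sigma$, the set $W$ is relatively open and $\sigma$ is locally constant. By Lemma~\ref{lem:gen} with $g=-\partial_\nu\psi$, finitely many components of $W$ satisfy (P1). They satisfy (P2) because $W\cap\overline{J_k}$ equals the connected set $J_k$ if $\alpha_k\neq0$, and is empty otherwise.

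If $U_a$ is free, then $\psi$ vanishes on the boundary of $U_a\cap\Omega$. So $\psi_a=\psi1_{U_a}$ is a nonzero element of $H^1_0(\Omega)$, with gradient $1_{U_a}\nabla\psi$. Testing \eqref{obs} with $\psi_a$ gives
\[
\int_\Omega\big(c\psi_a^2-|\nabla\psi_a|^2\big)=\lambda\|\psi_a\|^2\geq0.
\]
The $U_a$ are disjoint, so the quadratic form of $\cA$ is nonnegative on the span of these $\psi_a$. By the min-max principle, there are at most $n(c)$ of them. \qed

For the converse, we isolate the sets of a pattern by absorbing walls. Two things must then be achieved together: the $p$ fluxes must vanish exactly, and no extra unstable mode may appear.

\begin{lemma}\label{lem:real}
If there is a pattern of cost $n$, then some $c\in C^\infty(\Ob)$ with $n(c)\leq n$ has an obstruction with $\lambda=0$.
\end{lemma}

\textbf{Proof:}
\emph{Step 1: preparation.} Choose finitely many points $x_l\in\Sigma\cap U_{a(l)}$ such that the $\sigma_{a(l)}b(x_l)$ generate $\R^p$. For each anchored $U_a$, choose $k(a)$ and a point of $U_a\cap\overline{J_{k(a)}}$. Discard the sets that contain no chosen point. Join the chosen points of each remaining $U_a$ by paths in $U_a$, and add $\overline{J_{k(a)}}$ in the anchored case. By (P2), the resulting compact connected sets are pairwise disjoint.

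Replace the $U_a$ by small connected neighborhoods of these sets, each index keeping its label, free or anchored. The closures $\overline{U_a}$ are now pairwise disjoint, and $\overline{J_{k(a)}}\subset U_a$ for anchored $a$. Each $U_a\cap\Omega$ is connected because $\partial\Omega$ is smooth. Put $U=\bigcup_aU_a$ and $U'=U\setminus\bigcup_k\overline{J_k}$.

We fix the following nonnegative functions in $C^\infty(\Ob)$:
\begin{itemize}
\item $V$, with zero set exactly $\overline U$;
\item for free $a$, a nonzero $\rho_a\in C_c^\infty(U_a\cap\Omega)$, and $g_a=0$;
\item for anchored $a$, an extension $g_a$ of $h_{k(a)}$ supported in $U_a$, and $\rho_a=0$;
\item $\delta$, such that $\delta|_{\partial\Omega}=0$ and $-\Delta\delta$ is a nonzero nonnegative element of $C_c^\infty(\Omega)$.
\end{itemize}
Then $\delta>0$ in $\Omega$ and $\partial_\nu\delta<0$ on $\partial\Omega$. Set $\rho=\sum\sigma_a\rho_a$ and $g=\sum\sigma_ag_a$.

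Let $\chi_l=\delta\vartheta_l$, where $\vartheta_l\geq0$ is smooth, is supported near $x_l$ in $U'\cap U_{a(l)}$, and satisfies $\vartheta_l(x_l)>0$ and $\partial_\nu\vartheta_l=0$. Then
\begin{equation}\label{chi}
\chi_l\geq0,\qquad \chi_l=\Delta\chi_l=0\ \text{ on }\partial\Omega.
\end{equation}
Normalize $\chi_l$ so that $-\partial_\nu\chi_l\geq0$ has integral one. If the supports are small enough, the vectors
\[
\omega_l=-\sigma_{a(l)}\int_{\partial\Omega}b\,\partial_\nu\chi_l
\]
are close to $\sigma_{a(l)}b(x_l)$, and thus generate $\R^p$.

\emph{Step 2: raising the walls.} For $\mu>0$, let $\varphi_\mu\in C^\infty(\Ob)$ solve
\[
-\Delta\varphi_\mu+\mu V\varphi_\mu=\rho\ \text{ in }\Omega,\qquad\varphi_\mu=g\ \text{ on }\partial\Omega.
\]
Since $Vg=0$, testing with $\varphi_\mu-g$ shows that $\|\varphi_\mu\|_{H^1}$ and $\mu\int V\varphi_\mu^2$ are bounded. From now on $\mu\to\infty$ along a sequence, from which we extract subsequences freely. Let $\varphi$ be the weak $H^1$ limit of $\varphi_\mu$, and let
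\[
\cV=\{\phi\in H^1_0(\Omega):\phi=0\text{ a.e. outside }\overline U\}.
\]
Then $\varphi-g\in\cV$, and $\int\nabla\varphi\cdot\nabla\phi=\int\rho\phi$ for all $\phi\in\cV$. The functions $\varphi_\mu-\varphi$ are harmonic in $U\cap\Omega$, vanish on $\partial\Omega$, and tend to zero in $L^2$. Hence $\varphi_\mu\to\varphi$ in $C^\infty$ on compact subsets of $U$, boundary points included.

On functions that vanish outside $\overline U$, multiplication by $1_{\overline{U_a}}$ agrees with multiplication by a smooth cutoff. Since $g_a\geq0$, it follows that $\phi=\min(\sigma_a\varphi,0)1_{\overline{U_a}}$ belongs to $\cV$. Testing with it gives $\int|\nabla\phi|^2=\int\rho_a\phi\leq0$, so $\sigma_a\varphi\geq0$ a.e. on $\overline{U_a}$. In $U_a\cap\Omega$ this function is superharmonic, and it is not zero because $\rho_a\neq0$ or $g_a|_{\partial\Omega}\neq0$. The strong maximum principle and Hopf's lemma give
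\begin{equation}\label{hopf}
\sigma_a\varphi/\delta>0\quad\text{on }U_a\cap U',
\end{equation}
the quotient being extended smoothly to the boundary.

\emph{Step 3: cancelling the fluxes.} Let $\Phi\geq0$ solve $-\Delta\Phi=\sum\rho_a$ with boundary value $\sum g_a$. The maximum principle gives $|\varphi_\mu|\leq\Phi$. Both functions vanish on $\Sigma$, so $|\partial_\nu\varphi_\mu|\leq|\partial_\nu\Phi|$ there. We can therefore write
\[
\int_{\partial\Omega}b\,\partial_\nu\varphi_\mu=\sum_lt_{l,\mu}\,\omega_l
\]
with bounded $t_{l,\mu}\geq0$, and assume that $t_{l,\mu}\to t_l$. Define
\[
\psi_\mu=\varphi_\mu+\sum_lt_{l,\mu}\sigma_{a(l)}\chi_l,\quad
f_\mu=\rho-\sum_lt_{l,\mu}\sigma_{a(l)}\Delta\chi_l .
\]
Then $\int_{\partial\Omega}b\,\partial_\nu\psi_\mu=0$, the trace of $\psi_\mu$ is a combination of the $h_k$, and $-\Delta\psi_\mu+\mu V\psi_\mu=f_\mu$.

The $f_\mu$ are supported in a fixed compact set $S\subset U'$, and they vanish on $\partial\Omega$ by \eqref{chi}. Near $S$, the quotients $f_\mu/\delta$ and $\psi_\mu/\delta$ are smooth and converge uniformly. The limit of the second one has no zero there, by \eqref{hopf} and $t_l\chi_l\geq0$. So, for large $\mu$, the function $\gamma_\mu=f_\mu/\psi_\mu$, extended by zero outside $S$, belongs to $C^\infty(\Ob)$. It converges uniformly to some $\gamma$. Moreover, $\psi_\mu$ is an obstruction with $\lambda=0$ for
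\[
c_\mu=\gamma_\mu-\mu V .
\]
The limit $\psi=\varphi+\sum t_l\sigma_{a(l)}\chi_l$ satisfies $\int\nabla\psi\cdot\nabla\phi=\int\gamma\psi\phi$ on $\cV$. The function $\Psi=|\psi|=\sum_a\sigma_a1_{\overline{U_a}}\psi$ is positive in $U\cap\Omega$, and likewise satisfies
\begin{equation}\label{ground}
\int_\Omega\nabla\Psi\cdot\nabla\phi=\int_\Omega\gamma\Psi\phi\qquad\forall\phi\in\cV.
\end{equation}

\emph{Step 4: counting the unstable modes.} Suppose that $n(c_\mu)>n$ along a subsequence. At most $n$ of the $\rho_a$ are nonzero, so some combination $\phi_\mu$ of unstable modes has norm one and is orthogonal to all $\rho_a$. It satisfies
\[
\int_\Omega\big(|\nabla\phi_\mu|^2+\mu V\phi_\mu^2\big)\leq\int_\Omega\gamma_\mu\phi_\mu^2 .
\]
By Rellich's theorem we obtain a limit $\phi\in\cV$ with
\begin{equation}\label{limit}
\|\phi\|=1,\quad\langle\rho_a,\phi\rangle=0,\quad\int_\Omega|\nabla\phi|^2\leq\int_\Omega\gamma\phi^2 .
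\end{equation}
Let $\phi^\epsilon$ be the truncation of $\phi$ at the levels $\pm1/\epsilon$. Testing \eqref{ground} with $(\phi^\epsilon)^2/(\Psi+\epsilon)\in\cV$ gives Picone's identity
\[
\int_\Omega\Big|\nabla\phi^\epsilon-\frac{\phi^\epsilon\nabla\Psi}{\Psi+\epsilon}\Big|^2
=\int_\Omega\Big(|\nabla\phi^\epsilon|^2-\frac{\gamma\Psi(\phi^\epsilon)^2}{\Psi+\epsilon}\Big).
\]
Since $\Psi>0$ a.e. on $S$, the right side tends to $\int(|\nabla\phi|^2-\gamma\phi^2)\leq0$ as $\epsilon\to0$. By Fatou's lemma, $\nabla(\phi/\Psi)=0$ in $U\cap\Omega$. Thus $\phi=\tau_a\Psi$ on $U_a\cap\Omega$ for some constants $\tau_a$.

If $a$ is anchored, the traces on $J_{k(a)}$ give $\tau_a=0$. If $a$ is free, $\langle\rho_a,\phi\rangle=0$ gives $\tau_a=0$. Hence $\gamma\phi=0$, and \eqref{limit} forces $\nabla\phi=0$, so $\phi=0$. This contradicts $\|\phi\|=1$. Therefore $n(c_\mu)\leq n$ for large $\mu$. \qed

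\subsection{End of proof of Theorem~\ref{thm:top}}\label{sec:end}

Patterns exist. Indeed, since the $b_i$ are independent, there are points $x_1^+,\dots,x_p^+\in\Sigma$ such that the $b(x_i^+)$ form a basis of $\R^p$. For $x_i^-\in\Sigma\setminus\{x_i^+\}$ close to $x_i^+$, the vectors $b(x_i^+)$ and $-b(x_i^-)$ generate $\R^p$. Small disjoint neighborhoods of these $2p$ points form a pattern.

By Theorem~\ref{thm:reg} and Lemma~\ref{lem:nodal}, a coefficient that is not regulable has $n(c)\geq n_\star$. By Theorem~\ref{thm:reg} and Lemma~\ref{lem:real}, some smooth one has $n(c)\leq n_\star$. \qed

\begin{remark}
A coefficient $c_\star$ given by Lemma~\ref{lem:real} also affects its neighbors. Let $\psi$ be its obstruction, and let $y_e$ be a steady state for $c\neq c_\star$ with $d_e=\psi$ and $r_e=0$. Green's formula gives $\langle\psi,(c-c_\star)y_e\rangle=-\|\psi\|^2$. Hence $\|y_e\|\geq\|d_e\|/\|c-c_\star\|_{L^\infty}$, whatever the controller.
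\end{remark}

\section{Placement analysis on planar domains}\label{sec:plane}

\subsection{Main placement result}

Consider an arc layout, and let $\Gamma_1,\dots,\Gamma_\ell$ be the boundary curves that carry at least one arc. Suppose that $\Gamma_j$ carries $p_j$ actuator arcs and $m_j$ output arcs. Orient $\Gamma_j$, and let $q_j$ be the number of its output arcs for which the next arc is an actuator. Thus $q_j$ is the number of output blocks if $p_j\geq1$, and $q_j=0$ if $p_j=0$. Set
\[
e_j=\Big\lceil\frac{p_j-m_j-q_j}{2}\Big\rceil-1 .
\]

\begin{theorem}\label{thm:plane}
For an arc layout, $n_\star=\max(0,2+\sum_je_j)$. Hence the layout is $n$-universal if and only if
\begin{equation}\label{formula}
n\leq1+\sum_{j=1}^{\ell}\Big\lfloor\frac{p_j-m_j-q_j-1}{2}\Big\rfloor .
\end{equation}
\end{theorem}

Taking $\ell=1$ gives the rule announced in the introduction.

\begin{corollary}\label{cor:one}
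An arc layout carried by one boundary curve is $n$-universal if and only if \eqref{rule} holds.
\end{corollary}

When $p=m$, \eqref{formula} implies $2n\leq2-\ell-\sum q_j$. Since $\ell=1$ then forces $q_1\geq1$, only the cases $\ell=q_1=1$ and $\ell=2$, $q_1=q_2=0$ remain. Substituting them in \eqref{formula} gives the following classification.

\begin{corollary}\label{cor:square}
An arc layout with $p=m$ is never $1$-universal. It is $0$-universal in exactly two cases:
\begin{itemize}
\item all arcs lie on one curve and the outputs are consecutive;
\item the actuators lie on one curve, the outputs lie on another, and $m$ is odd.
\end{itemize}
\end{corollary}

\subsection{Lower bound on the cost of a pattern}

\begin{lemma}\label{lem:euler}
For an arc layout, every pattern has cost at least $2+\sum_je_j$.
\end{lemma}

\textbf{Proof:}
In each $I_i$, select a point of a positive set and a point of a negative set. In each anchored set, select one point of $\bigcup_k\overline{J_k}$, called an output point. By (P2), each $\overline{J_k}$ contains at most one output point. Each selected point takes the sign of its set.

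Along $\Gamma_j$, the selected points split into \emph{runs}, that is, maximal groups of cyclically consecutive points of equal sign. Let $R_j$ be the number of sign changes, which is even. Let $s_j\leq m_j$ be the number of runs that contain an output point.

In each $U_a$ that contains selected points, draw a piecewise smooth tree meeting $\partial\Omega$ exactly at these points. Add the boundary arcs between consecutive points of each run. The components of the resulting plane graph are called clusters; let $M$ be their number. Each cluster has a single sign. At most $\sum s_j$ clusters contain an output point, and every other cluster contains the tree of a free set. Hence
\begin{equation}\label{cost}
\text{cost}\geq M-\sum_js_j .
\end{equation}

On the sphere $\R^2\cup\{\infty\}$, the curves $\Gamma_j$ bound disjoint discs outside $\Omega$. Whenever $R_j>0$, place a vertex in the corresponding disc, and join it by $R_j$ noncrossing spokes to one point of each run. There are $\ell'\geq1$ such vertices, since $p\geq1$. In each cluster, contract a spanning tree and delete the remaining edges.

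We obtain a bipartite plane multigraph with $M+\ell'$ vertices and $\sum R_j$ edges. Consecutive spokes end in clusters of opposite signs, so no facial walk has length two. By Euler's formula, a component with $k\geq2$ vertices then has at most $2k-4$ edges. Summing over the components gives $\sum R_j\leq2(M+\ell')-4$. With \eqref{cost}, this yields
\[
\text{cost}\geq2+\sum_{R_j>0}\Big(\frac{R_j}{2}-1-s_j\Big)+\sum_{R_j=0}(-s_j).
\]
It remains to show that the $j$th term is at least $e_j$.

If $R_j=0$, then $p_j=0$, $m_j\geq1$ and $s_j\leq1$. So $-s_j\geq-1\geq e_j$.

If $R_j>0$, we claim that
\begin{equation}\label{changes}
R_j\geq p_j+s_j-q_j .
\end{equation}
When $p_j=0$, we have $R_j=s_j$. When $p_j\geq1$, each actuator arc contains a sign change. Moreover, an output block whose points meet $k$ runs contains at least $k-1$ further sign changes. Summing over the $q_j$ blocks proves \eqref{changes}. Since $s_j\leq m_j$, the integer $R_j/2-s_j$ is at least $(p_j-m_j-q_j)/2$, hence at least $e_j+1$. \qed

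\subsection{End of proof of Theorem~\ref{thm:plane}}

We construct a pattern that attains the bound. On each $\Gamma_j$, place one \emph{cut} inside each actuator arc. Place another just after each output arc for which the next arc is an output arc, possibly itself. This gives $p_j+m_j-q_j\geq1$ cuts. If this number is odd, add one cut away from all the arcs. The resulting number $R_j\geq2$ is even, and
\[
R_j/2-1-m_j=e_j .
\]
The cuts divide the curves into open arcs, called gaps. The sets $\overline{J_1},\dots,\overline{J_m}$ lie in $m$ distinct gaps.

Let $F=2+\sum(R_j/2-1)$, and mark $\min(m,F)$ of these $m$ gaps. Lemma~\ref{lem:tech} in the Appendix provides $F$ signed sets. They satisfy (P1) because each $I_i$ contains a cut, and (P2) because no $\overline{J_k}$ does. At least $\min(m,F)$ of them are anchored. The cost is thus at most
\[
\max(0,F-m)=\max\Big(0,2+\sum_je_j\Big).
\]
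Lemma~\ref{lem:euler} and Theorem~\ref{thm:top} complete the proof. \qed

\section{Arbitrary profiles and higher dimensions}\label{sec:general}

One may hope to save actuators by using profiles that overlap or change sign. The next result covers all the layouts of Section~I-B.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] Let $\Omega\subset\R^2$ be simply connected. Every $n$-universal layout satisfies $p\geq m+2n$ if $m\geq1$, and $p\geq2n-1$ if $m=0$.
\item[(b)] Let $N\geq3$. If $m+n\geq2$, no layout is $n$-universal, whatever the value of $p$. If $m+n\leq1$, every layout with $b_1\geq0$ is $n$-universal.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:one}, consecutive actuator arcs attain the bounds in (a) whenever $m+n\geq1$. They are therefore optimal among all profiles, however short the arcs are.

\textbf{Proof of Theorem~\ref{thm:general}:}
(a) We use the Hobby--Rice theorem~\cite{HR}: given $p$ real integrable functions on an interval, some step function with values $\pm1$ and at most $p$ jumps is orthogonal to all of them.

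We first make an observation. Let $\sigma:\partial\Omega\to\{\pm1\}$ be a step function with $R$ jumps, all in $\Sigma$, and with $\int\sigma b=0$. Suppose that $s$ of its arcs of constancy contain an output arc. By Lemmas~\ref{lem:gen} and~\ref{lem:tech}, there is a pattern of cost at most $\max(0,R/2+1-s)$. For $R=0$, this pattern is the single set $\Ob$. So $n$-universality implies
\begin{equation}\label{hr}
2n\leq R-2s .
\end{equation}

If $m=0$, open the boundary curve at any point and apply the Hobby--Rice theorem to $b$. On the closed curve we have $R\leq p+1$, and \eqref{hr} gives $p\geq2n-1$.

If $m\geq1$, open the curve at a point of $J_1$. Let $\tau$ take the values $\pm1$, with one jump in each of $J_2,\dots,J_m$ and no other. The Hobby--Rice theorem, applied to $\tau b$, gives a function $\sigma_0$ such that $\sigma=\tau\sigma_0$ satisfies $\int\sigma b=0$.

Let $p'$ be the number of jumps of $\sigma$ in $\Sigma$. Call $J_k$ \emph{switching} if $\sigma$ takes opposite values just before and just after $\overline{J_k}$, and let $m'$ be the number of switching arcs. Set $\epsilon=0$ if $J_1$ is switching, and $\epsilon=1$ otherwise. There are $m-m'-\epsilon$ nonswitching arcs among $J_2,\dots,J_m$, and the closure of each contains a jump of $\sigma_0$. Hence
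\begin{equation}\label{budget}
p'+m-m'-\epsilon\leq p .
\end{equation}
Since $b=0$ near the $\overline{J_k}$, we may modify $\sigma$ there. We make it constant near each $\overline{J_k}$, with one jump just outside each switching arc, on the side of our choice. Then $R=p'+m'$.

If $p'=0$, put each jump just before its arc. Then $s=\max(1,R)$, which contradicts \eqref{hr}. So $p'\geq1$. Open the curve at one of these $p'$ jumps. Put the jump of each switching arc on the side facing $J_1$, and on either side for $J_1$ itself. The switching arcs and $J_1$ now lie in distinct arcs of constancy, so $s\geq m'+\epsilon$. By \eqref{hr} and \eqref{budget},
\[
2n\leq p'-m'-2\epsilon\leq p-m .
\]

(b) Take the points $x_i^\pm$ of Section~\ref{sec:end}. Add a point of $J_1$ to the positive group if $m\geq1$, and a point of $J_2$ to the negative group if $m\geq2$. Join the positive points by a connected finite union of segments $T^+\subset\Ob$ that meets $\partial\Omega$ only at these points. Since $N\geq3$, the set $\Omega\setminus T^+$ is connected. So the negative points can be joined in the same way by a set $T^-$ disjoint from $T^+$. Thin neighborhoods of $T^\pm$ form a pattern of cost $\max(0,2-m)$, and Theorem~\ref{thm:top} gives the first claim.

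If $b_1\geq0$, then (P1) requires sets of both signs. By (P2), at most $m$ sets are anchored. Hence $n_\star\geq2-m$, which gives the second claim. \qed

\section{Illustration}\label{sec:ex}

An arc layout on one curve is described by a cyclic word in the letters $\mathsf A$ (actuator) and $\mathsf O$ (output). Corollary~\ref{cor:one} gives the following values.

\begin{center}
\begin{tabular}{lcccc}
\hline
word & $p$ & $m$ & $q$ & $n$-universal for\\
\hline
$\mathsf{AAOO}$ & 2 & 2 & 1 & $n=0$\\
$\mathsf{AOAO}$ & 2 & 2 & 2 & no $n$\\
$\mathsf{AAOAAOAO}$ & 5 & 3 & 3 & $n=0$\\
$\mathsf{AAAAAOOO}$ & 5 & 3 & 1 & $n\leq1$\\
\hline
\end{tabular}
\end{center}

The second row has an explicit instance. On the unit disc, take $c=0$ and four copies of an even bump function, a quarter turn apart. The harmonic extension of $h_1-h_2$ is odd with respect to the axis through the actuators, so it is an obstruction.

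In the third row, no three actuators are consecutive. By Corollary~\ref{cor:square}, each choice of three actuators fails for some stable plant, although the five together never do. This case therefore cannot be deduced from the sign of one fixed minor as in~\cite{IM}.

A one-sided bound on $c$ is enough to apply the rule. The first Dirichlet eigenvalues of $-\Delta$ on the unit disc are about $5.78$, $14.68$ (double) and $26.37$. By the min-max principle, $c\leq26$ implies $n(c)\leq3$. So nine consecutive actuator arcs allow the regulation of three fluxes for all such $c$ and all delays. This includes the linearization of $y_t=\Delta y+26y-y^3$ about any bounded steady state.

Finally, on an annulus, place $m$ actuator arcs on the outer circle and $m$ output arcs on the inner one. By Corollary~\ref{cor:square}, every stable plant is regulable when $m=3$, but not when $m=2$ or $m=4$.

\section{Conclusion}\label{sec:concl}

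We have determined how far the unconditional controllability found in~\cite{LPT} extends beyond the interval. For arc layouts in the plane, it holds up to a number of unstable modes given exactly by \eqref{formula}. This number depends only on the cyclic order of the arcs on each boundary curve. On simply connected planar domains, consecutive arcs are optimal among all smooth profiles. In dimension three or more, universal layouts exist only when $m+n\leq1$.

Three questions remain open. First, the coefficients of Lemma~\ref{lem:real} are very negative on the walls. Our necessary conditions therefore make no claim about classes with a prescribed bound on $\|c\|_{L^\infty}$, for which fewer actuators may suffice.

Second, Lemma~\ref{lem:nodal} relies on self-adjointness. We do not know what replaces \eqref{formula} in the presence of a general convection term.

Finally, the layout is independent of $c$, but the feedback is not. It would be useful to estimate its gain in terms of the lengths and spacing of the arcs.

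\appendix[Technical lemma]

\begin{lemma}\label{lem:tech}
Let $N=2$. On each of $\ell\geq1$ boundary curves, choose an even number $R_j\geq2$ of cuts, which divide it into open gaps. Let $F=2+\sum_j(R_j/2-1)$, and mark at most $F$ gaps. Then the cuts can be joined in pairs by disjoint arcs through $\Omega$ in such a way that:
\begin{itemize}
\item the complement of these arcs in $\Ob$ has $F$ components;
\item no component contains two marked gaps;
\item the components can be given signs so that the two gaps at each cut have opposite signs.
\end{itemize}
\end{lemma}

\textbf{Proof:}
We work on the sphere, with the $\ell$ discs bounded by the given curves outside $\Omega$. The other holes are disjoint closed discs. They disconnect no region, and all arcs are drawn so as to avoid them.

We first reduce the number of discs to one. Joining two discs with $R$ and $R'$ cuts by an arc, and thickening this arc, produces one disc with $R+R'-2\geq2$ cuts. On each side of the arc, a gap of the first disc merges with a gap of the second. The complement of the discs stays connected, and $F$ is unchanged. We must avoid merging two marked gaps.

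Call $R/2-1-s$ the excess of a disc with $R$ cuts and $s$ marks. The excesses add up to at least $-2$. If some disc has nonnegative excess, then $2s<R$, so one of its cuts lies between two unmarked gaps. Join this cut to any cut of another disc. Otherwise, there are exactly two discs, each with $s=R/2$. Each of them has a cut with a mark only on its left, and a cut with a mark only on its right. Choose the two cuts so that the marks lie on opposite sides of the new arc.

We are left with one disc with $2F-2$ cuts and at most $F$ marks, and we argue by induction on $F$. If $F=2$, joining the two cuts separates the two gaps. If $F\geq3$, then $F<2F-2$, so not every gap is marked. Choose a marked gap with an unmarked neighbor, or any gap if there is no mark. Join its ends by an arc running alongside it. This encloses a component containing only that gap, and merges its two neighbors, of which at most one is marked. Absorbing this component into the disc leaves $2(F-1)-2$ cuts and at most $F-1$ marks, which completes the induction.

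Finally, the original discs and the arcs form a plane graph whose vertices all have even degree. The faces of such a graph can be colored with two colors, so that the two sides of each edge differ. This provides the signs. \qed

\end{document}
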